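# Graph-Cover-Based Analysis of the Bethe Permanent of Random Matrices with Finite Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** For matrices with i.i.d. non-negative entries of finite variance, Ng and Vontobel compared the second moments of the permanent and of the degree-2 Bethe permanent. We determine the ratio of these quantities itself, up to a factor tending to one in probability. The result holds for every cover degree and for the Bethe permanent, and it needs only a finite mean. No weaker moment condition suffices. We also prove their conjecture on the dominant number of cycles. Our main tool is a splitting of the matrix into a bounded part and a part with small mean, whose matchings behave almost identically on all graph covers.

## I. Introduction

Consider a non-negative matrix $A=(a_{ij})$ of size $n\times n$. Its permanent
$$\operatorname{perm}(A)\triangleq\sum_{\sigma\in\mathcal S_n}\prod_{i}a_{i,\sigma(i)}$$
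is hard to compute, whereas its Bethe permanent $\operatorname{perm}_{\rm B}(A)$ is given by a convex optimization problem. The two are linked by the degree-$M$ Bethe permanents [2], [3]:
$$\operatorname{perm}_{{\rm B},M}(A)\triangleq\big\langle\operatorname{perm}(\tilde A)\big\rangle^{1/M},\qquad \operatorname{perm}_{\rm B}(A)=\limsup_{M\to\infty}\operatorname{perm}_{{\rm B},M}(A).$$
The brackets denote the average over all $M$-covers $\tilde A$ of $A$. We write $\operatorname{perm}_{{\rm B},\infty}\triangleq\operatorname{perm}_{\rm B}$.

Ng and Vontobel [1] proved that
$$\frac{\operatorname{perm}_{{\rm B},2}(A)^2}{\operatorname{perm}(A)^2}=\sum_{\sigma_1,\sigma_2\in\mathcal S_n}p(\sigma_1)\,p(\sigma_2)\,2^{-c(\sigma_1,\sigma_2)},\tag{1}$$
where $p(\sigma)=\prod_i a_{i,\sigma(i)}/\operatorname{perm}(A)$ and $c(\sigma_1,\sigma_2)$ counts the non-trivial cycles of $\sigma_1\circ\sigma_2^{-1}$. For i.i.d. entries with finite second moment, they deduced
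$$\sqrt{\mathbb E[\operatorname{perm}(A)^2]\,/\,\mathbb E[\operatorname{perm}_{{\rm B},2}(A)^2]}\sim\sqrt[4]{\pi n/\mathrm e}.\tag{2}$$
They left open the behavior of the random ratios themselves. They conjectured that $\operatorname{perm}(A)/\operatorname{perm}_{\rm B}(A)$ stays close to its value for the all-one matrix, and that (1) is typically dominated by pairs with $\Theta(\ln n)$ cycles.

Define
$$R_M(n)\triangleq M^{-\frac1{2M}}\Big(\frac{2\pi n}{\mathrm e}\Big)^{\frac{M-1}{2M}},\qquad R_\infty(n)\triangleq\sqrt{\frac{2\pi n}{\mathrm e}},$$
so that $R_2(n)=\sqrt[4]{\pi n/\mathrm e}$. Our main result (Theorem 7) is that, for i.i.d. entries with finite positive mean and every $M\in\{2,3,\dots,\infty\}$,
$$\frac1{R_M(n)}\cdot\frac{\operatorname{perm}(A)}{\operatorname{perm}_{{\rm B},M}(A)}\longrightarrow1\quad\text{in probability.}\tag{3}$$
This proves the first conjecture, even in cases where both expectations in (2) are infinite. Three further results accompany it.

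- The first moment is the optimal moment condition for (3), for every $M$ (Theorem 8).
- With high probability, (1) is dominated by pairs with $(\frac12+o(1))\ln n$ cycles (Theorem 9). This proves the second conjecture.
- For every deterministic matrix with entries in a fixed interval $[1,D]$, the ratio is asymptotic to $R_M(n)$ times an explicit spectral factor (Theorem 5).

The closest later work is by Wu and Vontobel [4]. They proved the last statement for $M=2$ and block-constant matrices with a fixed number of blocks, and they announced a version for $M=\infty$. For arbitrary matrices, the ratio lies between $1$ and $2^{n(M-1)/(2M)}$ [5]. The case $M=\infty$ of these bounds is due to [6], [7] and was refined for large girth in [8]. Such bounds are exponentially far apart for the matrices considered here.

McCullagh's formula [9], [10] evaluates the permanent of a doubly stochastic matrix with entries $O(1/n)$ and a spectral gap. For bounded entries, the case $M=\infty$ of our results is essentially a consequence of it. The formula does not apply in the generality of (3): for tail index $\alpha\in(1,2)$, about $n^{2-\alpha}$ entries exceed a typical row sum.

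Several of our techniques are classical. The integral representation of rook sums appears, e.g., in [15], [10], and the recursion along self-avoiding paths comes from [13], [14]. Approximating a random permanent in $L^2$ by a function of the sum of its entries goes back to [11], [12].

Section II introduces two normal factor graphs. Section III treats general matrices, Section IV bounded positive matrices, and Section V i.i.d. matrices. Section VI contains concluding remarks. The proofs are in the appendices.

## II. Normal Factor Graph Representation

We work on the complete bipartite graph with $n$ left vertices $i$ and $n$ right vertices $j$. The letter $u$ denotes any of the $2n$ vertices, and $e=ij$ denotes an edge. A vector $r=(r_u)$ has a left part $r_{\rm L}$ and a right part $r_{\rm R}$. We write $J$ for the all-one matrix, $(m)_k$ for the falling factorial, and $\|\cdot\|$ for the Euclidean and spectral norms.

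An $M$-cover $\tilde W$ of a matrix $W$ is obtained by replacing each entry $w_e$ by $w_e$ times an $M\times M$ permutation matrix. We identify matrices with weighted bipartite graphs. Let
$$\psi(z)\triangleq-z\ln z+(1-z)\ln(1-z),$$
and use the conventions $0\ln0=0$ and $z\ln 0=-\infty$ for $z>0$.

We use two normal factor graphs (NFGs) with binary edge variables.

- In the first, a local function equals $\sqrt{a_e}$ if $e$ is the only active incident edge, and zero otherwise. The partition function is $\operatorname{perm}(A)$, and by [2],
$$\ln\operatorname{perm}_{\rm B}(A)=\max_{\gamma\text{ doubly stochastic}}\sum_e\big(\gamma_e\ln a_e+\psi(\gamma_e)\big).\tag{4}$$
- The second has weights $W$, and its local functions also take the value $1$ when no incident edge is active. Its partition function $Z(W)$ is the total weight of all matchings, where the weight $W^{\mathcal M}$ of a matching $\mathcal M$ is the product of its entries.

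For a non-negative matrix $p$ with row and column sums at most one, put $r_u\triangleq1-\sum_{e\ni u}p_e$. The negative Bethe free energy of the second NFG is
$$\Phi_W(p)\triangleq\sum_e\big(p_e\ln w_e+\psi(p_e)\big)-\sum_ur_u\ln r_u .$$

We rely on the following known facts.

- **(F1)** $\max_p\Phi_W(p)=\limsup_{M\to\infty}\frac1M\ln\langle Z(\tilde W)\rangle$ [3].
- **(F2)** The function $\sum_k\psi(z_k)$ is concave on the probability simplex [2].
- **(F3)** For $W\ge0$, all zeros of $\lambda\mapsto Z(\lambda W)$ are real and negative [13].
- **(F4)** An $n\times n$ matrix with independent, centered, uniformly bounded entries has expected spectral norm $O(\sqrt n)$ [17].

## III. Graph-Cover-Based Analysis: General Case

Fix a finite $M$ and a non-negative matrix $C$. Define
$$U_M(C)\triangleq\Big\langle\sum_{\mathcal M}\tilde C^{\mathcal M}\,N!\,M^{-N}\Big\rangle,\qquad N\triangleq nM-|\mathcal M|,\tag{5}$$
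where $\mathcal M$ ranges over the matchings of the $M$-cover $\tilde C$. We generate two random integer matrices $L$ and $K$.

- Draw $(\tilde C,\mathcal M)$ with probability proportional to its term in (5). Let $L_e$ be the number of edges of $\mathcal M$ above $e$.
- Attach $r_u\triangleq M-\sum_{e\ni u}L_e$ stubs to each vertex $u$, so that each side has $N$ stubs. Pair the two sides by a uniformly random bijection, and let $K_e$ be the number of pairs on $e$.

Put $y_e(k)\triangleq M^k/(M-L_e)_k$ for $k\le M-L_e$. Larger values of $K_e$ do not occur, and for them we set $y_e(k)\triangleq1$.

**Proposition 1.** For non-negative matrices $B$ and $C$,
$$\operatorname{perm}_{{\rm B},M}(B+C)^M=U_M(C)\cdot\mathbb E_L[X(L)],\qquad X(L)\triangleq\mathbb E_K\prod_eb_e^{K_e}\,y_e(K_e).$$

*Proof:* Given in Appendix A. ∎

The next two propositions evaluate the first factor. Define
$$\Lambda(W)\triangleq\sum w_{u_0u_1}w_{u_1u_2}\cdots w_{u_{k-1}u_k}\,w_{u_ku_l},$$
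where the sum is over all self-avoiding paths $(u_0,\dots,u_k)$ and all $l\le k-2$ with $u_l$ adjacent to $u_k$.

**Proposition 2.** For every $W\ge0$, every $M$, and every $M$-cover $\tilde W$,
$$\Big|\frac1M\ln Z(\tilde W)-\ln Z(W)\Big|\le\Lambda(W).$$

*Proof:* Given in Appendix B. ∎

For $0\le\eta\le1/10$, call a sequence of non-negative matrices $W$ *$\eta$-small* if $\sum_ew_e\le(\eta+o(1))n^2$ and $\Lambda(2W/n)\le\eta$. We write $X\doteq Y$ if $|X-Y|\le D_M\eta+o(1)$, where the constant $D_M$ depends **only** on $M$. Let
$$f^*(W)\triangleq\sup_{x>0}\big(-x+n\ln x+\ln Z(W/x)\big).$$

**Proposition 3.** If $W$ is $\eta$-small, then $\ln U_M(W)\doteq Mf^*(W)+\frac12\ln(2\pi nM)$.

*Proof:* Given in Appendix C. ∎

For the second factor we use a Poisson approximation. Consider $r_u\le M$ stubs at each vertex, with $N$ stubs on each side. Take a random bijection between the sides, with pair counts $K_e$. Suppose that it contains any given partial pairing $\mathcal F$ with probability $\theta(\mathcal F)\prod_e\pi_e^{|\mathcal F_e|}$, where $\mathcal F_e$ is the part of $\mathcal F$ on $e$, and that for a constant $D\ge1$,
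$$\pi_e\le D/N,\qquad\theta(\mathcal F)\le D^{|\mathcal F|},\qquad\theta(\mathcal F)\to1\text{ uniformly for bounded }|\mathcal F|.\tag{6}$$
The uniform bijection satisfies (6) with $\pi_e=1/N$, since $N^k/(N)_k\le\mathrm e^k$.

**Proposition 4.** Let $\varphi_e:\{0,\dots,M\}\to[-D,D]$ satisfy $\varphi_e(0)=1$ and $\sum_{e\ni u}|\varphi_e(1)-1|\le D$ for all $u$. Then $\mathbb E\prod_e\varphi_e(K_e)$ is bounded in terms of $M$ and $D$. As $N\to\infty$ it equals, uniformly,
$$\exp\Big(\sum_e\big(\varphi_e(1)-1\big)h_e+\sum_e\big(\varphi_e(2)-2\varphi_e(1)+1\big)h^{(2)}_e+o(1)\Big),\tag{7}$$
where $h_{ij}\triangleq r_ir_j\pi_{ij}$ and $h^{(2)}_{ij}\triangleq(r_i)_2(r_j)_2\,\pi_{ij}^2/2$. For $M=1$ the second sum is absent.

*Proof:* Given in Appendix D. ∎

## IV. Graph-Cover-Based Analysis: Bounded Positive Matrices

**Theorem 5.** Fix $D\ge1$ and $M\in\{2,3,\dots,\infty\}$. Let $A$ have entries in $[1,D]$, and let $P$ be the doubly stochastic matrix obtained by scaling its rows and columns. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of $P^{\mathsf T}P$. Then, uniformly in $A$,
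$$\frac{\operatorname{perm}(A)}{\operatorname{perm}_{{\rm B},M}(A)}\sim R_M(n)\prod_{k=2}^n\Big(\frac{\mathrm e^{-\lambda_k}}{1-\lambda_k}\Big)^{\frac{M-1}{2M}},$$
where the exponent is $1/2$ for $M=\infty$.

*Proof:* Appendix E combines Proposition 4 with McCullagh's formula. ∎

For $A=J$ the product equals one, which extends the all-one result of [1] to all degrees. For block-constant $A$ and $M=2$, one obtains the formula of [4].

## V. Graph-Cover-Based Analysis: I.I.D. Matrices

**Assumption 6.** The entries of $A$ are i.i.d. and non-negative. Their distribution does not depend on $n$ and has mean $\mu_1\in(0,\infty)$.

**Theorem 7.** Under Assumption 6, $\operatorname{perm}(A)>0$ with probability tending to one, and (3) holds for every fixed $M\in\{2,3,\dots,\infty\}$.

*Proof:* We outline the argument here. Appendix F contains the complete proof. ∎

After normalization, we write $A=J+\Xi+C$. The matrix $C$ carries the large entries and has entrywise mean $\eta$, which can be made arbitrarily small. Given $C$, the entries $\xi_e$ of $\Xi$ are independent, centered and bounded, with average variance close to a constant $v$. Put
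$$\rho\triangleq\frac1{1+\eta},\qquad S\triangleq\frac1n\sum_e\xi_e,\qquad\Omega\triangleq f^*(C)+\rho S-\frac{v\rho^2}2 .$$
Outside an event of probability $O(\eta)+o(1)$, we obtain two estimates.

- Propositions 1–4 and a second-moment argument, conditional on $C$, give
$$\ln\operatorname{perm}_{{\rm B},M}(A)\doteq\Omega+\frac{\ln(2\pi nM)+M-1}{2M},\qquad1\le M<\infty.\tag{8}$$
- An analysis of the optimization problem (4) gives
$$\ln\operatorname{perm}_{\rm B}(A)\doteq\Omega+\tfrac12.\tag{9}$$

Since $\operatorname{perm}_{{\rm B},1}=\operatorname{perm}$, the random quantity $\Omega$ cancels in the ratios, and letting $\eta\to0$ yields (3). The product $v\eta$ may diverge in this limit, so every term involving $v$ has to be computed with error $o(1)$.

**Theorem 8.** Let $\chi:[0,\infty)\to[0,\infty)$ satisfy $\chi(x)/x\to0$ as $x\to\infty$. There is an entry distribution on $[1,\infty)$ with $\mathbb E\chi(a_{11})<\infty$ for which (3) fails for every $M\in\{2,3,\dots,\infty\}$.

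*Proof:* Given in Appendix G. ∎

**Theorem 9.** Under Assumption 6, let $\kappa_n\to\infty$. The fraction of the sum (1) contributed by pairs with
$$\big|c(\sigma_1,\sigma_2)-\tfrac12\ln n\big|>\kappa_n\sqrt{\ln n}$$
tends to zero in probability.

*Proof:* Given in Appendix H. ∎

## VI. Conclusion

We close with three comments.

- Under Assumption 6, $\sqrt{2\pi n/\mathrm e}\,\operatorname{perm}_{\rm B}(A)$ approximates $\operatorname{perm}(A)$ with relative error tending to zero in probability.
- In [1], the ratios $\operatorname{perm}/\operatorname{perm}_{{\rm B},2}$ and $\operatorname{perm}_{{\rm B},2}/\operatorname{perm}_{\rm B}$ were shown to differ asymptotically by the factor $\sqrt2$ for the all-one matrix. By Theorem 7, the same holds for a typical i.i.d. matrix.
- We do not treat degrees $M$ that grow with $n$. We also do not decide which individual distributions with infinite mean satisfy (3).

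## Appendix A: Proof of Proposition 1

A matching of a cover with $L_e$ edges above each $e$ is specified by choosing, above every vertex $u$, disjoint sets of sizes $L_e$, $e\ni u$. The permutation on $e$ maps one chosen set onto the other with probability $1/\binom M{L_e}$. The average total weight of these matchings is therefore
$$z(L)=\prod_u\frac{M!}{r_u!}\prod_e\frac{c_e^{L_e}}{L_e!\,(M)_{L_e}}.$$
For perfect matchings, this gives the known formula [2], [5]
$$\operatorname{perm}_{{\rm B},M}(A)^M=(M!)^{2n}\sum_H\prod_e\frac{a_e^{H_e}}{H_e!\,(M)_{H_e}},\tag{10}$$
where $H$ ranges over non-negative integer matrices with all row and column sums $M$.

Put $A=B+C$, expand binomially with $H=K+L$, and use $(M)_{K_e+L_e}=(M)_{L_e}(M-L_e)_{K_e}$. Then (10) becomes
$$\sum_Lz(L)\,N!\,M^{-N}\sum_K\frac{\prod_ur_u!}{N!\prod_eK_e!}\prod_eb_e^{K_e}y_e(K_e).$$
The fraction is the probability of $K$ given $L$, and $z(L)N!M^{-N}/U_M(C)$ is the probability of $L$. ∎

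## Appendix B: Proof of Proposition 2

For a weighted graph $G$, let $\mu(G,u)\triangleq Z(G-u)/Z(G)$. This is the probability that $u$ is unmatched when a matching is drawn in proportion to its weight. Expanding at $u$ gives
$$\mu(G,u)=\Big(1+\sum_{u'}w_{uu'}\,\mu(G-u,u')\Big)^{-1}.\tag{11}$$

For a self-avoiding path, let $\delta(u_0,\dots,u_k)$ be the maximum, over its lifts $(\tilde u_0,\dots,\tilde u_k)$, of
$$\big|\mu(W-\{u_0,\dots,u_{k-1}\},u_k)-\mu(\tilde W-\{\tilde u_0,\dots,\tilde u_{k-1}\},\tilde u_k)\big|.$$
Compare the two sums in (11). A neighbor off the path contributes to both. The neighbor $u_{k-1}$ contributes to neither. A neighbor $u_l$ with $l\le k-2$ can contribute only in the cover, and then at most $w_{u_ku_l}$. Since $x\mapsto1/(1+x)$ is 1-Lipschitz on $[0,\infty)$,
$$\delta(u_0,\dots,u_k)\le\sum_{u'\text{ off the path}}w_{u_ku'}\,\delta(u_0,\dots,u_k,u')+\sum_{l\le k-2}w_{u_ku_l}.$$
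Iterating gives $\sum_u\delta(u)\le\Lambda(W)$.

Finally, $\lambda\frac{d}{d\lambda}\ln Z(\lambda W)=\frac12\sum_u(1-\mu(\lambda W,u))$, and likewise for the cover. So for $0<\lambda\le 1$, the derivative of $\frac1M\ln Z(\lambda\tilde W)-\ln Z(\lambda W)$ has absolute value at most $\Lambda(\lambda W)/\lambda\le\Lambda(W)$. Integrating over $\lambda$ finishes the proof. ∎

## Appendix C: Proof of Proposition 3

For a cover $\tilde W$, put $\tilde f(x)\triangleq-x+n\ln x+\frac1M\ln Z(\tilde W/x)$. Since $N!M^{-N}=M\int_0^\infty\mathrm e^{-Mx}x^N\,dx$,
$$U_M(W)=\Big\langle M\int_0^\infty\mathrm e^{M\tilde f(x)}\,dx\Big\rangle.\tag{12}$$

Let $\eta'\triangleq n^{-2}\sum_ew_e$. By (F3), $x^{nM}Z(\tilde W/x)=\prod_{k=1}^{nM}(x+\zeta_k)$ with $\zeta_k\ge0$. Comparing coefficients shows that the $\zeta_k$ have mean $\eta'n$. Jensen's inequality gives, for every cover of every degree,
$$\frac n{x+\eta'n}\le1+\tilde f'(x)\le\frac nx,\qquad\frac n{(x+\eta'n)^2}\le-\tilde f''(x)\le\frac n{x^2}.\tag{13}$$
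Hence $\tilde f$ is concave, with maximizer $\tilde x\in[(1-\eta')n,n]$. This includes the trivial cover. On this interval $\Lambda(W/x)\le\eta$, so Proposition 2 gives $|\tilde f(\tilde x)-f^*(W)|\le\eta$.

For $|x-\tilde x|\le n^{2/3}$ we have $\ln(-n\tilde f''(x))\doteq0$. At the ends of this window, $\tilde f$ has dropped by at least a constant times $n^{1/3}$. By concavity, the integral outside the window is negligible. Comparison with Gaussian integrals gives
$$\ln\int_0^\infty\mathrm e^{M\tilde f(x)}\,dx\doteq Mf^*(W)+\tfrac12\ln(2\pi n/M),$$
uniformly over covers. The claim follows from (12). ∎

## Appendix D: Proof of Proposition 4

Let $\Delta$ be the forward difference operator, so that $\varphi_e(k)=\sum_l\binom kl\Delta^l\varphi_e(0)$. Then
$$\mathbb E\prod_e\varphi_e(K_e)=\sum_{\mathcal F}\theta(\mathcal F)\prod_e\pi_e^{|\mathcal F_e|}\,\Delta^{|\mathcal F_e|}\varphi_e(0).$$
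A *block* is a partial pairing of size $l\ge1$ on a single edge $e$. Give it the weight $\pi_e^l\Delta^l\varphi_e(0)$. Each $\mathcal F$ is a union of blocks on distinct edges.

At most $N$ vertices on each side carry stubs. So the blocks at any one vertex have total absolute weight $O(1/N)$, and all blocks together have absolute weight $O(1)$. Blocks of size at least three contribute $O(1/N)$ in total. The blocks of sizes one and two give exactly the two sums in (7). Let $\Sigma$ be the total weight of all blocks.

By (6), the pairings with $m$ blocks contribute at most $O(1)^m/m!$ in absolute value. This proves boundedness. For fixed $m$, the ordered $m$-tuples in which two blocks share a vertex have total absolute weight $O(1/N)$. Every other tuple forms a valid pairing. Hence the pairings with $m$ blocks contribute $\Sigma^m/m!+o(1)$. Dominated convergence gives $\mathrm e^\Sigma+o(1)$, which is (7) because $\Sigma=O(1)$. ∎

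## Appendix E: Proof of Theorem 5

By (4) and (10), the ratio is invariant under row and column scaling. So we may take $A=P$.

Suppose a doubly stochastic matrix $P'$ of order $m$ satisfies $p'_{ij}p'_{kl}\le D^2p'_{il}p'_{kj}$ for all indices. Summing over two indices gives $D^{-2}\le mp'_{ij}\le D^2$. Thus $\|P'-J/m\|\le1-D^{-2}$ and $\|P'\|_{\rm F}\le D$. Consequently $d(P')\triangleq\prod_{k\ge2}(1-\lambda_k(P'^{\mathsf T}P'))$ is bounded away from zero. Under such entry and norm bounds, McCullagh's formula ([9]; uniform version in [10, Prop. 3.1]) states
$$\operatorname{perm}(P')\sim\frac{m!}{m^m}\,d(P')^{-1/2}.\tag{14}$$

### A. Finite $M$

Let $\hat P\triangleq P\otimes(J_M/M)$, of order $N=nM$. Then $d(\hat P)=d(P)$. Draw a bijection in proportion to its weight in $\hat P$, and let $K$ be its pair counts. By (10),
$$\operatorname{perm}_{{\rm B},M}(P)^M=\operatorname{perm}(\hat P)\cdot\mathbb E\prod_e\frac{M^{K_e}}{(M)_{K_e}}.$$

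We verify (6) with $\pi_e=p_e/M$. If $|\mathcal F|=k$, then $\theta(\mathcal F)=\operatorname{perm}(V)/\operatorname{perm}(\hat P)$ for a submatrix $V$ of order $m=N-k$. Write $V_{ij}=p'_{ij}\mathrm e^{t_i+t_j}$ with $P'$ doubly stochastic. The cross-ratio bound is inherited, so (14) applies to $P'$. Since $z\le\mathrm e^z-1$,
$$\sum_ut_u=\sum_{ij}p'_{ij}(t_i+t_j)\le\sum_{ij}V_{ij}-m\le0.$$
As $\operatorname{perm}(V)=\mathrm e^{\sum t_u}\operatorname{perm}(P')$, this gives $\theta(\mathcal F)=O(\mathrm e^k)$.

Now let $k$ be bounded, so that $V$ has row and column sums $1+O(1/N)$. Write $\operatorname{osc}$ for maximum minus minimum. By Birkhoff's theorem [16], the map $z\mapsto\ln(P'\mathrm e^z)$ contracts $\operatorname{osc}$ by a factor $\kappa(D)<1$. Hence $\operatorname{osc}t_{\rm L}\le\kappa\operatorname{osc}t_{\rm R}+O(1/N)$, and symmetrically. It follows that $t_i+t_j=O(1/N)$, and so
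$$\sum_ut_u=\sum_{ij}V_{ij}-m+O(1/N)=-k+O(1/N).$$
Padded with zeros, $P'$ is within $o(1)$ of $\hat P$ in Frobenius norm. Their singular values are therefore $o(1)$-close in $\ell^2$, and $d(P')\sim d(\hat P)$. Now (14) gives $\theta(\mathcal F)\to1$.

Proposition 4 and Stirling's formula yield
$$\operatorname{perm}_{{\rm B},M}(P)^M\sim\sqrt{2\pi nM}\;\mathrm e^{-nM}\,d(P)^{-1/2}\,\mathrm e^{(M-1)\|P\|_{\rm F}^2/2}.$$
The claim follows from (14) and $\|P\|_{\rm F}^2=1+\sum_{k\ge2}\lambda_k$.

### B. The case $M=\infty$

As $g\to0$,
$$\max_{0\le z\le1}\big(z\ln g+\psi(z)+2z\big)=g+g^2/2+O(g^3).\tag{15}$$
Indeed, the derivative is $\ln\frac g{z(1-z)}$, and the value at $z=1$ is negative. So the maximum is at the smaller root of $z(1-z)=g$, where the value is $\ln(1-z)+2z$.

Applying (15) to each term of (4) gives $\ln\operatorname{perm}_{\rm B}(P)\le-n+\|P\|_{\rm F}^2/2+o(1)$. The choice $\gamma=P$ attains this up to $o(1)$. Together with (14), this proves the claim. ∎

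## Appendix F: Proof of Theorem 7

### A. Splitting the matrix

Fix a large $T\ge2\mu_1$. Call $e$ *heavy* if $a_e>T$, and *light* otherwise. Divide $A$ by $\mathbb E[a_{11}\mid a_{11}\le T]\in(0,\mu_1]$, which does not affect the ratios. Then set
$$(b_e,c_e)\triangleq\begin{cases}(a_e,0)&e\text{ light},\\(1,a_e-1)&e\text{ heavy},\end{cases}\qquad\Xi\triangleq B-J.$$
On heavy edges $c_e\ge1$. The mean $\eta\triangleq\mathbb Ec_e$ tends to zero as $T\to\infty$, and we assume $\eta\le1/10$.

Given $C$, the $\xi_e$ are independent, centered and bounded. Their variance $v_e$ is zero on heavy edges and constant on light edges. Put $v\triangleq\mathbb Ev_e$, $\omega\triangleq v\rho^2$ and $\deg(u)\triangleq\sum_{e\ni u}c_e$.

There are sets $\mathcal C_n$ with $\Pr(C\notin\mathcal C_n)\le O(\eta)+o(1)$, the constant being absolute, on which the following hold uniformly.

- **(C1)** $\sum_u|\deg(u)/n-\eta|=o(n)$ and $\sum_u\max_{e\ni u}c_e/n=o(n)$.
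- **(C2)** $\Lambda(4C/n)\le\eta$.
- **(C3)** $\sum_{ij}v_{ij}x_iy_j=v\sum_ix_i\sum_jy_j+o(n^2)$ for vectors $x,y$ with bounded entries.

For (C1), integrability gives $\mathbb E|\deg(u)/n-\eta|\to0$ and $\mathbb E\max_{e\ni u}c_e=o(n)$. For (C2), each term of $\Lambda$ has $m\ge4$ vertices and $m$ distinct edges, so
$$\mathbb E\Lambda(4C/n)\le\sum_{m\ge4}2m(4\eta)^m=O(\eta^4).$$
For (C3), apply (F4) to $(v_e-v)$. In each case Markov's inequality completes the argument. If $\eta=0$, then $C=0$ and all three are trivial.

From now on, fix an arbitrary sequence $C\in\mathcal C_n$. It is $\eta$-small and has at most $(\eta+o(1))n^2$ heavy edges. For random quantities, $O(\cdot)$ and $o(\cdot)$ are meant in probability. They may depend on $T$, unlike the constant in $\doteq$.

It suffices to prove (8) and (9) for every such sequence. These estimates then hold uniformly on $\mathcal C_n$, and the theorem follows by letting first $n\to\infty$ and then $T\to\infty$.

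### B. A law of large numbers

**Lemma 10.** Let $L,L'$ be independent samples as in Section III, with stub vectors $r,r'$. On each side of the graph, the empirical distribution of $(r_u,r'_u)$ converges in probability to that of two independent $\operatorname{Bin}(M,\rho)$ variables.

*Proof:* By (12), we can adjoin a variable $x$ whose density given the cover is proportional to $\mathrm e^{M\tilde f(x)}$. Given the cover and $x$, the matching is drawn in proportion to its weight in $\tilde C/x$.

First take any sequence $x=\rho n+o(n)$, and put $W=C/x$. Let $\delta_k(u)\le1$ be the maximum of $|\mu(\tilde W-U,\tilde u)-\rho|$ over all $M$-covers, all sets $U$ of at most $k$ vertices, and all $\tilde u\notin U$ above $u$. From (11) and $\rho=1/(1+\eta)$,
$$\delta_k(u)\le\sum_{u'}w_{uu'}\delta_{k+1}(u')+\Big|\frac{\rho\deg(u)}x-\eta\Big|+k\max_{e\ni u}w_e.$$
Summing and using (C1) gives $\sum_u\delta_k(u)\le(\eta/\rho)\sum_u\delta_{k+1}(u)+o(n)$. Since $\eta/\rho<1$, iteration yields
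$$\sum_u\delta_k(u)=o(n)\quad\text{for every fixed }k.\tag{16}$$

We have $\tilde f'(x)=-1+\mathbb E[N\mid\tilde C,x]/(Mx)$. So (16) gives $\tilde f'(\rho n)=o(1)$, uniformly over covers. By (13), $\tilde x=\rho n+o(n)$. By Appendix C, the random variable $x$ is also $\rho n+o(n)$.

Condition on the cover and on such an $x$. The probability that $k$ given vertices are unmatched is a product of $k$ values of $\mu$. It differs from $\rho^k$ by at most the sum of the corresponding $\delta_k(u)$. Apply (16) with $k=2M$ and inclusion–exclusion. For all but $o(n^2)$ pairs $u,u'$, the law of $(r_u,r_{u'})$ is then within $o(1)$ of two independent binomials. The same holds for the independent sample $r'$, and Chebyshev's inequality gives the lemma. ∎

### C. Proof of (8)

Let $m_e(k)\triangleq\mathbb E_\Xi b_e^k\ge1$, so that $m_e(1)=1$ and $m_e(2)=1+v_e$. On heavy edges $m_e\equiv1$. On light edges $L_e=0$ and $y_e(1)=1$. We have
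$$\alpha(L)\triangleq\mathbb E_\Xi X(L)=\mathbb E_K\prod_ey_e(K_e)m_e(K_e)\ge1$$
and
$$\mathbb E_\Xi[X(L)X(L')]=\mathbb E_{K'}\Big[\prod_ey'_e(K'_e)m_e(K'_e)\cdot\mathbb E_K\prod_ey_e(K_e)\frac{m_e(K_e+K'_e)}{m_e(K'_e)}\Big].\tag{17}$$
Each of $L,L',K'$ is non-zero on at most $M$ edges at any vertex. So Proposition 4 bounds $\alpha(L)$, and two applications of it bound (17), uniformly over all $L,L'$. We may therefore disregard a set of pairs $(L,L')$ of probability $o(1)$.

By Lemma 10 and (C3), the remaining pairs satisfy $N=(M\rho+o(1))n$ and, with $h_0\triangleq M\rho/n$,
$$\sum_eh^{(2)}_e\to\frac{(M-1)^2\rho^2}2,\qquad\sum_ev_eh^{(2)}_e\to\frac{(M-1)^2\omega}2,$$
$$\sum_ev_eh_eh'_e\to M^2\omega,\qquad h_0\sum_ev_eh_e\to M^2\omega.$$

*First moment.* Apply (7) to $\varphi_e=y_em_e$. The first sum involves only the edges with $L_e>0$. There are at most $nM-N\le(M\eta+o(1))n$ of them, and each contributes at most $M^3/N$. So this sum is $\doteq0$. These edges contribute $O(1/n)$ to the second sum. For $M\ge2$, every other edge has coefficient $(1+Mv_e)/(M-1)$ there. Hence $\bar\alpha\triangleq\mathbb E_L\alpha(L)$ satisfies
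$$\ln\bar\alpha\doteq\frac{M-1}2+\frac{M(M-1)\omega}2.\tag{18}$$

*Second moment.* By (7), the inner expectation in (17) is, uniformly in $K'$,
$$(1+o(1))\,\alpha(L)\prod_e\exp\Big(h_e\Big[\frac{m_e(K'_e+1)}{m_e(K'_e)}-1\Big]\Big).$$
Absorb this product into the functions $y'_em_e$. Their values at $0$ remain $1$. Their values at $1$ increase by $v_eh_e+O(n^{-2})$, and their values at $2$ change by $O(1/n)$. A second application of (7) gives
$$\mathbb E_\Xi[X(L)X(L')]=\alpha(L)\alpha(L')\,\mathrm e^{M^2\omega}+o(1).$$

*Comparison.* Let $X_0\triangleq\prod_e(1+h_0\xi_e)$. Then $\mathbb E_\Xi X_0^2\to\mathrm e^{M^2\omega}$. In $\mathbb E_\Xi[X(L)X_0]$, the moment $m_e(k)$ is replaced by $\mathbb E[b_e^k(1+h_0\xi_e)]$. This adds $0$ at $k=0$, adds $h_0v_e$ at $k=1$, and adds $O(1/n)$ otherwise. By (7),
$$\mathbb E_\Xi[X(L)X_0]=\alpha(L)\,\mathrm e^{M^2\omega}+o(1).$$
Expanding the square now gives $\mathbb E_\Xi(\mathbb E_LX(L)-\bar\alpha X_0)^2\to0$.

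Since $\sum_e\xi_e^2=(v+o(1))n^2$, we have $\ln X_0=M\rho S-M^2\omega/2+o(1)$. This is bounded in probability. With (18) we get
$$\ln\mathbb E_LX(L)\doteq\frac{M-1}2+M\Big(\rho S-\frac\omega2\Big).\tag{19}$$
Propositions 1 and 3 now give (8). The case $M=1$ also shows that $\operatorname{perm}(A)>0$ with probability tending to one.

### D. The optimization problem for the heavy part

In the rest of this appendix, $r_u=1-\sum_{e\ni u}p_e$ as in Section II, and $N\triangleq\sum_ir_i=\sum_jr_j$. Define
$$G_W(p)\triangleq\Phi_W(p)+N\ln N-N.$$

**Lemma 11.** Let $W$ be $\eta$-small, and let $\bar p$ maximize $G_W$, with associated $\bar r$ and $\bar N$. Then $G_W(\bar p)\doteq f^*(W)$. For large $n$ we have $\bar N\ge3n/4$, and every $p$ satisfies
$$G_W(p)\le\Phi_W(p)+N\ln\bar N+\frac{N^2}{\bar N}-2N\le G_W(\bar p)-\frac13\|r-\bar r\|^2.\tag{20}$$

*Proof:* Put $f_{\rm B}(x)\triangleq\max_p(\Phi_W(p)+N\ln x-x)$, so that $\sup_xf_{\rm B}=\max G_W$. By (F1) applied to $W/x$,
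$$f_{\rm B}(x)=\limsup_{M\to\infty}\frac1M\ln\big\langle\mathrm e^{M\tilde f(x)}\big\rangle.$$
By (13), $f_{\rm B}(x)+x-n\ln(x+\eta'n)$ is non-decreasing. So $f_{\rm B}$ is strictly increasing on $(0,(1-\eta')n]$. It follows that $\bar N\in[(1-\eta')n,n]$ and that $\bar N$ maximizes $f_{\rm B}$. Proposition 2 on this interval gives $|G_W(\bar p)-f^*(W)|\le\eta$.

With $H_2$ the binary entropy function, $\Phi_W$ is a linear function plus
$$\frac12\sum_u\Big(\psi(r_u)+\sum_{e\ni u}\psi(p_e)\Big)+\frac12\sum_uH_2(r_u).\tag{21}$$
By (F2) and $H_2''\le-4$, the function $\Phi_W+\|r\|^2$ is concave. Since $\bar p$ maximizes $\Phi_W+N\ln\bar N$,
$$\Phi_W(p)+N\ln\bar N-\bar N\le G_W(\bar p)-\|r-\bar r\|^2.$$
Cauchy–Schwarz on both sides of the graph gives $(N-\bar N)^2\le\frac n2\|r-\bar r\|^2$. Adding $(N-\bar N)^2/\bar N\le\frac23\|r-\bar r\|^2$ yields the second inequality in (20). The first follows from $\ln z\le z-1$. ∎

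**Lemma 12.** If $p^0$ maximizes $G_C$, then $\|r^0-\rho\mathbf 1\|=o(\sqrt n)$.

*Proof:* Omit the superscript and put $W=C/N$, so that $p$ maximizes $\Phi_W$. All $r_u$ are positive. Otherwise, replacing $p$ by $(1-\epsilon)p$ would gain order $\epsilon\ln(1/\epsilon)$ in one entropy term of (21), while the remaining concave terms lose $O(\epsilon)$. Similarly, $p_e>0$ whenever $w_e>0$, because $\psi'(0+)=\infty$.

Stationarity gives $p_{ij}(1-p_{ij})=w_{ij}r_ir_j$. Since $r_i\le1-p_{ij}$, this implies $p_e\le w_e$. Summing at $u$ gives
$$r_u=\frac{1-\sum_{e\ni u}p_e^2}{1+\sum_{u'}w_{uu'}r_{u'}},$$
and therefore
$$|r_u-\rho|\le\max_{e\ni u}w_e+\sum_{u'}w_{uu'}|r_{u'}-\rho|+\Big|\frac{\rho\deg(u)}N-\eta\Big|.$$
Let $\delta\triangleq\sum_u|r_u-\rho|$, so that $|N-\rho n|\le\delta/2$. Summing over $u$ and using (C1) gives $\delta\le(2\eta n/N)\delta+o(n)$. Since $2\eta n/N<1/2$, we get $\delta=o(n)$. The claim follows because $|r_u-\rho|\le1$. ∎

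### E. Rescaling

We rescale $A$ so that the rows and columns of its bounded part have nearly equal sums. Let $t_u\triangleq-\frac1n\sum_{e\ni u}\xi_e$. Multiply the $(i,j)$ entries of $A,B,C$ by $\mathrm e^{t_i+t_j}$ to obtain $A',B',C'$. Since $\sum_it_i=\sum_jt_j=-S$,
$$\ln\operatorname{perm}_{\rm B}(A)=\ln\operatorname{perm}_{\rm B}(A')+2S.\tag{22}$$
The $t_u$ on each side are independent, and $\mathbb Et_u^4=O(n^{-2})$. Together with (F4), this gives
$$S=O(1),\qquad\|t_{\rm L}\|^2,\|t_{\rm R}\|^2\to v,\qquad\sum_ut_u^4=O(1/n),\qquad\|\Xi\|=O(\sqrt n).$$
In particular $\max_u|t_u|=o(1)$. So $C'$ is $\eta$-small with probability tending to one, by (C2).

**Lemma 13.** $f^*(C')\doteq f^*(C)-2(1-\rho)S+v\rho(1-\rho)$.

*Proof:* Sample $L$ for $C$ with $M=1$, and let $d_u\in\{0,1\}$ indicate that $u$ is matched. Then
$$Y\triangleq\frac{U_1(C')}{U_1(C)}=\mathbb E_L\exp\Big(\sum_ek_e\xi_e\Big),\qquad k_{ij}\triangleq-\frac{d_i+d_j}n.$$
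Let $k'$ come from an independent sample, and put
$$k^0_e\triangleq-\frac{2(1-\rho)}n,\qquad\beta_1\triangleq4v(1-\rho)^2,\qquad\beta_2\triangleq v\rho(1-\rho).$$
Write $[k,k']\triangleq\sum_ev_ek_ek'_e$. By Lemma 10 and (C3), $[k,k']$, $[k,k^0]$ and $[k^0,k^0]$ tend to $\beta_1$, while $[k,k]\to\beta_1+2\beta_2$.

For any array $z$ with entries $O(1/n)$, we have $\ln\mathbb E_\Xi\exp(\sum_e z_e\xi_e)=[z,z]/2+O(1/n)$. Put $Y_0\triangleq\exp(-2(1-\rho)S+\beta_2)$. By bounded convergence, $\mathbb EY^2$, $\mathbb EYY_0$ and $\mathbb EY_0^2$ all tend to $\mathrm e^{2\beta_1+2\beta_2}$. Thus $Y/Y_0\to1$ in probability, and Proposition 3 gives the claim. ∎

Now let $\bar p$ maximize $G_{C'}$. We have $G_{C'}(p)=G_C(p)+\sum_ut_u(1-r_u)$. Applying (20) to $C$ gives
$$0\le G_{C'}(\bar p)-G_{C'}(p^0)\le\|t\|\,\|\bar r-r^0\|-\tfrac13\|\bar r-r^0\|^2.$$
Hence $\|\bar r-r^0\|=O(1)$. By Lemma 12, $\|\bar r-\rho\mathbf 1\|=o(\sqrt n)$ and $\bar N\sim\rho n$.

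**Lemma 14.** The matrix $E\triangleq B'-J$ satisfies
$$\|E\|=O(\sqrt n),\qquad\|E\bar r_{\rm R}\|+\|E^{\mathsf T}\bar r_{\rm L}\|=o(n),\qquad\frac{\bar r_{\rm L}^{\mathsf T}E\bar r_{\rm R}}{\bar N}=-\rho(S+v)+o(1).$$

*Proof:* Let $\tau_u\triangleq\mathrm e^{t_u}-1$. Then $\|\tau\|=O(1)$, and on each side $\sum\tau_u=-S+v/2+o(1)$. The first claim follows from
$$E_{ij}=\mathrm e^{t_i+t_j}\xi_{ij}+\tau_i+\tau_j+\tau_i\tau_j.$$
Next,
$$(E\mathbf 1)_i=n\big(\mathrm e^{t_i}(1-t_i)-1\big)+\mathrm e^{t_i}\Big(\sum_j\tau_j+(\Xi\tau_{\rm R})_i\Big).$$
The first term is $O(nt_i^2)$, so $\|E\mathbf 1\|=O(\sqrt n)$. The same holds for $E^{\mathsf T}$. Since $\|\bar r-\rho\mathbf 1\|=o(\sqrt n)$, the second claim follows.

Using $\Xi\mathbf 1=-nt_{\rm L}$ and $\Xi^{\mathsf T}\mathbf 1=-nt_{\rm R}$, we obtain
$$\begin{aligned}\mathbf 1^{\mathsf T}E\mathbf 1&=(\mathbf 1+\tau_{\rm L})^{\mathsf T}(J+\Xi)(\mathbf 1+\tau_{\rm R})-n^2\\&=n(-2S+v)+nS-2nv+o(n)=-n(S+v)+o(n).\end{aligned}$$
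Put $z\triangleq r^0-\rho\mathbf 1$. It does not depend on $\Xi$, and $|z_u|\le1$. The norm bounds above give
$$\bar r_{\rm L}^{\mathsf T}E\bar r_{\rm R}=\rho^2\,\mathbf 1^{\mathsf T}E\mathbf 1+z_{\rm L}^{\mathsf T}Ez_{\rm R}+o(n).$$

It remains to show $z_{\rm L}^{\mathsf T}Ez_{\rm R}=o(n)$. The vector $(\tau_uz_u)$ has norm $O(1)$, so the part involving $\Xi$ equals $z_{\rm L}^{\mathsf T}\Xi z_{\rm R}+o(n)$. Here $z_{\rm L}^{\mathsf T}\Xi z_{\rm R}$ is centered with variance $O(\|z\|^4)=o(n^2)$. The remaining part is $o(n)$ because, on each side, $\sum z_u=o(n)$ and $\sum\tau_uz_u=\sum t_uz_u+O(1)=O(1)$. The last step uses that $\sum t_uz_u$ is centered with bounded variance. ∎

### F. Proof of (9)

By the log-sum inequality, $\gamma_e\ln(a'_e/\gamma_e)$ is the maximum of $p_e\ln(c'_e/p_e)+q_e\ln(b'_e/q_e)$ over non-negative $p_e,q_e$ with sum $\gamma_e$. Put $g_{ij}\triangleq b'_{ij}r_ir_j/\bar N$ and $s_e\triangleq1-p_e$. Then (4) becomes
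$$\ln\operatorname{perm}_{\rm B}(A')=\max_{p,q}\Big(\Phi_{C'}(p)+N\ln\bar N+\sum_e\Gamma_e\Big),\tag{23}$$
$$\Gamma_e\triangleq q_e\ln\frac{g_e}{q_e}+(s_e-q_e)\ln(s_e-q_e)-s_e\ln s_e.$$
Here $p$ is supported on heavy edges, and $q\ge0$ has row and column sums $r$.

Write $\mathrm{err}$ for any quantity bounded by $o(1)(1+\|r-\bar r\|^2)$, uniformly in $p$. Then
$$\sum_eg_e=\frac{N^2}{\bar N}-\rho(S+v)+\mathrm{err},\qquad\sum_eg_e^2=\rho^2+\omega+\mathrm{err}.\tag{24}$$
The first identity follows from Lemma 14. The second follows from $\sum_e b_e'^2=(1+v+o(1))n^2$, the boundedness of $b'_e$, and $|r_i^2r_j^2-\rho^4|\le2|r_i-\rho|+2|r_j-\rho|$.

*Upper bound.* If $s_e>0$, put $z=q_e/s_e$ and $\hat g_e\triangleq g_e/s_e^2$. If $s_e=0$, then $\Gamma_e=q_e=g_e=0$, and we put $\hat g_e\triangleq0$. Since $r_i,r_j\le s_{ij}$, we have $\hat g_e\le b'_e/\bar N=O(1/n)$. By (15),
$$\Gamma_e=s_e\big(z\ln\hat g_e+\psi(z)\big)\le-2q_e+g_e+p_e\hat g_e+\tfrac12\hat g_e^2+O(n^{-3}).$$
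On light edges, $p_e=0$ and $\hat g_e=g_e$. On heavy edges, $\hat g_e\le2/n$. Moreover,
$$\sum_ep_e=n-N\le(\eta+o(1))n+\sqrt n\,\|r-\bar r\|.$$
So the terms $p_e\hat g_e+\hat g_e^2/2$ on heavy edges sum to at most $4\eta+\mathrm{err}$. By (24) and (20), the objective in (23) is at most
$$G_{C'}(\bar p)-\rho(S+v)+\frac{\rho^2+\omega}2+4\eta-\frac13\|r-\bar r\|^2+\mathrm{err}.$$
The last two terms together are at most $o(1)$.

*Lower bound.* Take $p=\bar p$. We adjust $g$ to have row and column sums $\bar r$. Let $\epsilon_i\triangleq(E\bar r_{\rm R})_i/\bar N$ and $\epsilon_j\triangleq(E^{\mathsf T}\bar r_{\rm L})_j/\bar N$, and consider the linear system
$$(1+\epsilon_i)z_i+\sum_j\frac{E_{ij}\bar r_jz_j}{\bar N}=-\epsilon_i,\qquad(1+\epsilon_j)z_j+\sum_i\frac{E_{ij}\bar r_iz_i}{\bar N}=-\epsilon_j.$$
By Lemma 14, $\|\epsilon\|=o(1)$ and the system matrix is within $o(1)$ of the identity in norm. So there is a solution with $\|z\|=o(1)$.

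The matrix $g_{ij}(1+z_i+z_j)$ has row sums $\bar r_i(1+\sum_j\bar r_jz_j/\bar N)$ and column sums $\bar r_j(1+\sum_i\bar r_iz_i/\bar N)$. Comparing totals shows that both brackets equal the same number $\kappa=1+o(n^{-1/2})$. Thus $q_{ij}\triangleq g_{ij}(1+z_i+z_j)/\kappa$ is feasible. It satisfies $q_e=(1+o(1))g_e$ uniformly, and
$$\sum_{e:\,g_e>0}\frac{(q_e-g_e)^2}{g_e}=O\big(\|z\|^2+n(\kappa-1)^2\big)=o(1).$$
We use the inequalities
$$q\ln\frac gq\ge g-q-\frac{(q-g)^2}g,\qquad(s-q)\ln(s-q)-s\ln s\ge-q+\frac{q^2}2,$$
valid for $g>0$ and $0\le q\le s\le1$. With (24), they show that the objective is at least
$$G_{C'}(\bar p)-\rho(S+v)+\frac{\rho^2+\omega}2-o(1).$$

*Combining the estimates.* The two bounds and Lemma 11 give
$$\ln\operatorname{perm}_{\rm B}(A')\doteq f^*(C')-\rho(S+v)+\frac{1+\omega}2.$$
By (22) and Lemma 13,
$$\ln\operatorname{perm}_{\rm B}(A)\doteq f^*(C)+2S-2(1-\rho)S+v\rho(1-\rho)-\rho(S+v)+\frac{1+v\rho^2}2=\Omega+\frac12.$$
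This is (9), and Theorem 7 follows. ∎

## Appendix G: Proof of Theorem 8

Put $\beta_0\triangleq1$ and $n_0\triangleq2$. For $\ell\ge1$, choose an integer $n_\ell\ge n_{\ell-1}^2$ so large that $\beta_\ell\triangleq\ell\beta_{\ell-1}^2n_\ell$ satisfies $\chi(\beta_\ell)/n_\ell\le2^{-\ell}$. This is possible because $\chi(x)=o(x)$. Give $\beta_\ell$ probability $1/n_\ell$ for $\ell\ge1$, and place the remaining mass at $1$. Then $\mathbb E\chi(a_{11})<\infty$.

Take $n=n_\ell$, $b=\beta_\ell$ and $\beta=\beta_{\ell-1}$, so that $\beta^2n/b\to0$. Call a $2\times2$ submatrix *isolated* if its entries equal $b$ and all other entries in its rows and columns are at most $\beta$.

Suppose the top-left submatrix is isolated, and let $A_0$ be the complementary submatrix. We claim that
$$\operatorname{perm}_{{\rm B},M}(A)\le(1+o(1))\,(M+1)^{1/M}\,b^2\operatorname{perm}_{{\rm B},M}(A_0),\tag{25}$$
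where $(M+1)^{1/M}$ is read as $1$ for $M=\infty$.

*Finite $M$.* The block-diagonal terms of (10) sum to $(M+1)b^{2M}\operatorname{perm}_{{\rm B},M}(A_0)^M$. Any other $H$ has mass $k\in\{1,\dots,2M\}$ in each off-diagonal block. Add $k$ units to its lower-right block to obtain a matrix $H_0$ with row and column sums $M$. All entries of $A$ are at least one, and only boundedly many factors in (10) change. So the term of $H$ is $O(b^{2M-k}\beta^{2k})$ times the term of $H_0$ for $A_0$. Each $H_0$ arises from $O(n^k)$ matrices $H$. This proves (25).

*The case $M=\infty$.* Let $\gamma$ be doubly stochastic, with mass $m$ in each off-diagonal block. The case $m=0$ is immediate from $\psi(1-z)=-\psi(z)$, so assume $m>0$. For $i,j>2$, put
$$x_i\triangleq\gamma_{i1}+\gamma_{i2},\qquad y_j\triangleq\gamma_{1j}+\gamma_{2j},\qquad h\triangleq-\sum_ix_i\ln x_i-\sum_jy_j\ln y_j.$$
We bound the contributions to (4), using $\psi'(z)\ge-\ln z-2$.

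- The top-left block contributes at most $(2-m)\ln b+2m$. Indeed, a row with entries $z$ and $1-z-m_1$ has entropy terms $\psi(z)-\psi(z+m_1)\le2m_1$.
- The off-diagonal blocks contribute at most $h+2m\ln(2\beta)$, because $\psi(z)\le-z\ln z$.
- Adding $\delta_{ij}\triangleq x_iy_j/m$ to the lower-right block gives a doubly stochastic matrix $\gamma'$. This raises the contribution of that block by at least $-\sum\delta_{ij}\ln\gamma'_{ij}-2m$. By the log-sum inequality, the increase is at least $h+m\ln(m^2/n)-2m$.

The total is therefore at most
$$\ln\operatorname{perm}_{\rm B}(A_0)+2\ln b+m\ln\frac{4\mathrm e^4\beta^2n}{b\,m^2}.$$
The last term is at most a constant times $\sqrt{\beta^2n/b}$, uniformly in $m$. This proves (25).

Now suppose (3) holds for some $M\ge2$. Choose $\epsilon>0$ with $(1+\epsilon)(M+1)^{1/M}<2$. Let $\mathcal E$ be the event that the ratio exceeds $(1+\epsilon)R_M(n)$, so that $\Pr(\mathcal E)\to0$.

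Let $I$ count the isolated submatrices. Since $\Pr(a_{11}>\beta)\sim1/n$, we have $\mathbb EI\to\mathrm e^{-4}/4$. Distinct isolated submatrices share no row or column, so $\mathbb EI^2=O(1)$. By symmetry and Cauchy–Schwarz,
$$\Pr(\mathcal E\mid\text{the top-left submatrix is isolated})=\frac{\mathbb E[I\,1_{\mathcal E}]}{\mathbb EI}\to0.$$
Under this conditioning, $A_0$ is still i.i.d., so its ratio is $(1+o(1))R_M(n)$. Moreover, $\operatorname{perm}(A)\ge2b^2\operatorname{perm}(A_0)$. By (25), the same conditional probability tends to one, a contradiction. ∎

## Appendix H: Proof of Theorem 9

Use the setting of Appendix F with $M=2$. The sum $H$ of the permutation matrices of $\sigma_1$ and $\sigma_2$ is a 2-regular bipartite multigraph. It has $c(\sigma_1,\sigma_2)$ cycles of length at least four, and it arises from exactly $2^{c(\sigma_1,\sigma_2)}$ pairs. So the share of $H$ in (1) is proportional to $\prod_ea_e^{H_e}$, which is its term in (10).

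Call $H$ *bad* if its number of such cycles satisfies the inequality in the theorem. By the calculation in Appendix A, the fraction to be bounded is
$$\frac{\mathbb E_{L,K}\big[1_{\{K+L\text{ bad}\}}\prod_eb_e^{K_e}y_e(K_e)\big]}{\mathbb E_LX(L)}.$$
By (19), the denominator is bounded away from zero in probability. Apply Cauchy–Schwarz and Proposition 4 with $\varphi_e=(y_em_e)^2$. The $\Xi$-expectation of the numerator is then $O(\Pr(K+L\text{ bad})^{1/2})$. It remains to show that this probability tends to zero.

*Cycles inside $L$.* Condition on the cover and on $x\ge n/2$, as in Lemma 10. A given set of edges lies in $\mathcal M$ with probability at most the product of their weights $c_e/x$. Each edge has two lifts. So the expected number of cycles of length at least four in $L$ is at most $\Lambda(4C/n)\le\eta$.

*Cycles using $K$.* Condition on $L$. Its acyclic components are paths, possibly single vertices, each carrying two stubs. Suppose that $a$ paths have both stubs on the left. Then $a$ paths have both stubs on the right, and the other $N-2a$ paths are *mixed*. By Lemma 10, we may assume $a\ge|\{i:r_i=2\}|\ge n/2$.

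Reveal the bijection one pair at a time, starting from the left stub of a mixed path whenever one exists. If $k$ stubs remain on each side, such a step closes a cycle with probability $1/k$. Whatever its outcome, it reduces the number of mixed paths by one. If no mixed path exists, the step creates one and closes no cycle.

The number of cycles closed is thus a sum of independent Bernoulli variables with parameters $1/k$, for
$$k=N,N-1,\dots,2a+1\qquad\text{and}\qquad k=2a-1,2a-3,\dots,1.$$
Since $n\le2a\le N\le2n$, its mean and variance are both $\frac12\ln n+O(1)$. The expected number of double edges among these cycles is at most $\sum_eh^{(2)}_e+\sum_{e:\,L_e>0}h_e=O(1)$.

The inequalities of Chebyshev and Markov now give $\Pr(K+L\text{ bad})\to0$. Letting $T\to\infty$ removes the restriction $C\in\mathcal C_n$. ∎
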